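\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\linspan}{span}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[An elementary proof of the $L^p$-chaos expansion]{An elementary proof of the $L^p$-chaos expansion for exponentially integrable continuous semimartingales}
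\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the chaos expansion of Neufeld and Schmocker. Consider a continuous semimartingale with deterministic initial value and an exponential moment at each time, such that the total variation of its drift and its quadratic variation have all moments. The theorem states that finite sums of iterated Stratonovich integrals are dense among its $p$-integrable functionals, $p\in[1,\infty)$. We obtain the denseness from dominated convergence and H\"older's inequality, by studying the bounded functions that multiply the closure of the polynomials into itself. The proof uses no duality, Fourier transform, analytic continuation, Stone--Weierstrass theorem or monotone class theorem. The same argument on a second measure space yields their $L^p$-hedging theorem under the same assumptions.
\end{abstract}

\maketitle

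\section{Introduction}

This note concerns the approximation and hedging of a payoff $G$ that depends on the path of a $d$-dimensional continuous semimartingale $X=(X_t)_{t\in[0,T]}$. We suppose that $X_0$ is deterministic, that each $X_t$ has a finite exponential moment, and that the total variation of the drift and the quadratic variation have all moments (see Assumption~\ref{Ass}). For such processes, with an exponent that does not depend on $t$, Neufeld and Schmocker \cite[Theorem~4.2]{NS} showed that every $p$-integrable $G$ is an $L^p$-limit of finite sums of iterated Stratonovich integrals. Their theorem is a non-orthogonal counterpart of the Wiener--It\^o decomposition (see \cite{Ito}).

The difficulty lies in showing that polynomials are dense in $L^p$. This fact is classical, and it is known under weaker moment conditions (see, e.g., \cite{BC,dJ1}). The standard short proof has five ingredients. The Hahn--Banach theorem provides a functional that annihilates the polynomials, and $L^p$-duality represents it by a density. The Fourier transform of this density is holomorphic in a strip, so it vanishes by the identity theorem. Fourier uniqueness then shows that the finite-dimensional marginals vanish, and a monotone class argument passes to the whole path. Versions of this proof appear in \cite[Theorem~2.1]{DLY} for $\R^n$, in \cite[Section~1.1]{Nualart} for Gaussian processes, and in \cite[Proposition~4.1]{NS}. In \cite{NS}, a second duality argument leads from polynomials to iterated integrals.

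A different approach is used for signatures. There, one approximates bounded oscillating functions by their power series and concludes with a Stone--Weierstrass theorem (see \cite{CST}, and \cite{CP,CFLLOT} for results in $L^p$). The direct version of this argument in \cite[Theorem~2.4]{CFLLOT} assumes an infinite radius of convergence, so that the series converge at all frequencies. A single exponential moment does not provide this: for a standard exponential variable $Y$, the Taylor series of $\sin(\delta Y)$ diverges in $L^1$ as soon as $\delta\geq1$.

Our observation is that low frequencies suffice if one works with the bounded \emph{multipliers} of the closure of the polynomials. The closure itself need not be stable under products, but its multipliers are so by definition. This replaces all five ingredients above, as well as the Stone--Weierstrass theorem, by dominated convergence. It also requires no reduction to finitely many variables.

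The devices that we use have precedents. Expanding at a small parameter and then composing bounded operators is the idea behind Nelson's analytic vectors \cite{Nelson}. Viewing the closure as a module is familiar from weighted approximation (see \cite{Nachbin,dJ2}), and Taylor polynomials of the sine are used in \cite{CST}. Our passage to indicator functions is an explicit version of a step in the proof of the functional monotone class theorem (see \cite[Chapter~I]{DM}), carried out with the Newton--Schulz iteration for the sign function (see \cite[Chapter~5]{Higham}). The contribution of this note is the proof that results from combining them. The two theorems are those of \cite{NS}.

\subsection{Overview of the results}

Let Assumption~\ref{Ass} hold and let $p\in[1,\infty)$. We first prove the chaos expansion (see Theorem~\ref{ThmChaos}): each $G\in L^p(\Omega,\mathcal F_T,\PP)$ is an $L^p$-limit of sums $\sum_{n=0}^NJ_n^\circ(g_n)_T$ of iterated Stratonovich integrals of deterministic diagonal tensors. By polarization, these sums include all polynomials of $X$. Let $H$ be the $L^p$-closure of the polynomials and let $\mathcal M$ be the algebra of bounded $B$ with $BH\subseteq H$. For $Y=X_t^i$ and $c\in\R$, the argument is
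\[
\sin(\delta(Y-c))\in\mathcal M\ \text{ for small }\delta
\quad\Longrightarrow\quad
\sgn\sin(\delta(Y-c))\in\mathcal M
\quad\overset{\delta\downarrow0}{\Longrightarrow}\quad
\sgn(Y-c)\in\mathcal M .
\]
It follows that $\mathcal M$, and therefore $H$, contains the indicator of every event (see Proposition~\ref{PropPol}). Theorem~\ref{ThmChaos} also includes the It\^o representation of $J_n^\circ(g_n)_T$ from \cite{NS}, in which we correct an index (see Remark~\ref{RemIndex}).

Under the same assumption, we then recover the second main result of \cite{NS}: strategies that are polynomial in stochastic integrals of deterministic functions come arbitrarily close to the infimal $L^p$-hedging error (see Theorem~\ref{ThmHedge}). For this, we apply Proposition~\ref{PropPol} once more, now on $[0,T]\times\Omega$. We do not revisit the neural network results of \cite[Section~5]{NS}.

\subsection{Outline}

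Section~\ref{SecSetting} fixes the setting, and Section~\ref{SecInt} relates iterated Stratonovich integrals to polynomials. The denseness result and the two theorems are stated in Section~\ref{SecMain}. The proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and we set $0^0:=1$ and $\sgn(0):=0$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the supremum norm is $\|\cdot\|_\infty$, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. For a family $\mathcal Y$ of real functions on a common set, $\Pol(\mathcal Y)$ is the linear span of the constant $1$ and all finite products of members of $\mathcal Y$.

\section{Semimartingales with exponential moments}
\label{SecSetting}

Let $T>0$ and let $X=(X_t)_{t\in[0,T]}$ be a continuous $\R^d$-valued process on a probability space $(\Omega,\mathcal A,\PP)$. Let $\mathbb F=(\mathcal F_t)_{t\in[0,T]}$ be the usual augmentation of the filtration $\mathcal F^0_t:=\sigma(X_r:r\leq t)$. Thus $\mathcal F_T$ is the completion of $\mathcal F_T^0$, and for $s<u\leq T$ each set in $\mathcal F_s$ agrees almost surely with a set in $\mathcal F^0_u$.

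\begin{assumption}
\label{Ass}
We have $X=X_0+A+M$, where $X_0\in\R^d$ is deterministic, $A$ is continuous, $\mathbb F$-adapted and of finite variation, $M$ is a continuous local $\mathbb F$-martingale, and $A_0=M_0=0$. In addition:
\begin{enumerate}
\item\label{Ass1} For each $t\in[0,T]$ there is $\varepsilon_t>0$ with $\E[\exp(\varepsilon_t\|X_t\|)]<\infty$.
\item\label{Ass2} The variables $\int_0^T\|dA_t\|$ and $\|\langle M\rangle_T\|_F$ have finite moments of every order.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~2.1]{NS}, except that we allow $\varepsilon_t$ to depend on $t$. By \ref{Ass2}, the continuous increasing process
\[
V_t:=\int_0^t\|dA_s\|+\tr\langle M\rangle_t,\qquad t\in[0,T],
\]
has a terminal value with finite moments of every order.

Beyond the basic rules of stochastic integration, we use two results of stochastic calculus (see \cite[Chapter~IV]{RY}). One is It\^o's formula. The other is the Burkholder--Davis--Gundy (BDG) inequality: for $p\in[1,\infty)$ there is $c_p>0$ such that $\E[\sup_{t\leq T}|L_t|^p]\leq c_p\E[\langle L\rangle_T^{p/2}]$ for every continuous local martingale $L$ with $L_0=0$.

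\section{Iterated Stratonovich integrals and polynomials}
\label{SecInt}

We keep the notation of \cite{NS}. For $p\in[1,\infty)$, the space $L^p(X)$ consists of the left-continuous functions $g:[0,T]\to\R^d$ with right limits for which the seminorm
\[
\|g\|_{L^p(X)}:=\E\bigg[\Big(\int_0^T|g(t)^\top dA_t|\Big)^p\bigg]^{\frac1p}+\E\bigg[\Big(\int_0^Tg(t)^\top d\langle M\rangle_t\,g(t)\Big)^{\frac p2}\bigg]^{\frac1p}
\]
is finite, modulo functions of seminorm zero. For such $g$, put $W(g)_t:=\int_0^tg(s)^\top dX_s$. The BDG inequality gives $W(g)_t\in L^p(\PP)$.

The two integrals in the seminorm are at most $\|g\|_\infty V_T$ and $\|g\|_\infty^2V_T$, respectively. Under Assumption~\ref{Ass}, every $L^p(X)$ therefore contains the spaces of step functions
\[
\mathcal S_s:=\linspan\big\{\one_{[0,r]}e_i:\ r\in[0,s],\ i=1,\dots,d\big\},\qquad s\in[0,T].
\]
For continuous semimartingales $U$ and $Z$, the Stratonovich integral is $\int_0^tU_s\circ dZ_s=\int_0^tU_s\,dZ_s+\frac12\langle U,Z\rangle_t$.

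\begin{definition}
Let $p\in[1,\infty)$. Set $J_0^\circ(c)_t:=c$ for $c\in\R$. For $n\in\N$ and $g_1,\dots,g_n\in L^{np}(X)$, set
\[
J_n^\circ(g_1\otimes\cdots\otimes g_n)_t:=\int_0^tJ_{n-1}^\circ(g_1\otimes\cdots\otimes g_{n-1})_s\circ dW(g_n)_s,
\]
where the empty tensor product is $1$. This expression is multilinear, so it defines a linear map $J_n^\circ$ on the algebraic tensor product $L^{np}(X)^{\otimes n}$. The space of \emph{diagonal tensors} is
\[
L^{np}_{\diag}(X)^{\otimes n}:=\linspan\{g^{\otimes n}:g\in L^{np}(X)\},
\]
which is understood as $\R$ for $n=0$.
\end{definition}

The next lemma consists of two classical identities, the chain rule and polarization. It is proved in Section~\ref{SecProofsInt}.

\begin{lemma}
\label{LemPowers}
Let Assumption~\ref{Ass} hold and let $p\in[1,\infty)$.
\begin{enumerate}
\item\label{LemPowers1} For $n\in\N$, $g\in L^{np}(X)$ and $t\in[0,T]$, we have $J_n^\circ(g^{\otimes n})_t=W(g)_t^n/n!\in L^p(\PP)$.
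\item\label{LemPowers2} For $s\in[0,T]$, every polynomial in the variables $X_r^i$, $r\leq s$, $i=1,\dots,d$, is a linear combination of powers $W(g)_s^n$ with $g\in\mathcal S_s$ and $n\in\N_0$.
\end{enumerate}
\end{lemma}

\section{Chaos expansion and hedging}
\label{SecMain}

\subsection{Chaos expansion}
\label{SecChaos}

We state the denseness of polynomials for a general finite measure, since we apply it to two different ones. The proofs for this subsection are in Section~\ref{SecProofsChaos}.

\begin{proposition}
\label{PropPol}
Let $(S,\Sigma,\mu)$ be a finite measure space. Let $\mathcal Y$ be a family of real measurable functions which, together with the $\mu$-null sets of $\Sigma$, generates $\Sigma$. Suppose that for each $Y\in\mathcal Y$ there is $\varepsilon_Y>0$ with $\int e^{\varepsilon_Y|Y|}\,d\mu<\infty$. Then $\Pol(\mathcal Y)$ is a dense subspace of $L^p(\mu)$ for every $p\in[1,\infty)$.
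\end{proposition}

Together with Lemma~\ref{LemPowers}, this gives the main theorem.

\begin{theorem}[Chaos expansion, {\cite[Theorem~4.2]{NS}}]
\label{ThmChaos}
Let Assumption~\ref{Ass} hold and let $p\in[1,\infty)$.
\begin{enumerate}
\item\label{ThmChaos1} Let $n,m\in\N$ and $g_n=\sum_{j=1}^mg_{n,j}^{\otimes n}$ with $g_{n,j}\in L^{np}(X)$. Then, almost surely,
\[
J_n^\circ(g_n)_T=\int_0^T(\vartheta_t^{g_n})^\top dX_t+\int_0^T\tr\big(\eta_t^{g_n}\,d\langle X\rangle_t\big),
\]
where
\[
\vartheta_t^{g_n}:=\sum_{j=1}^m\frac{W(g_{n,j})_t^{n-1}}{(n-1)!}\,g_{n,j}(t),\qquad
\eta_t^{g_n}:=\frac12\sum_{j=1}^m\frac{W(g_{n,j})_t^{n-2}}{(n-2)!}\,g_{n,j}(t)g_{n,j}(t)^\top,
\]
and $\eta^{g_n}$ is read as $0$ if $n=1$.
\item\label{ThmChaos2} The finite sums of variables $J_n^\circ(g_n)_T$, with $n\in\N_0$ and $g_n\in L^{np}_{\diag}(X)^{\otimes n}$, form a dense subspace of $L^p(\Omega,\mathcal F_T,\PP)$. Thus, given $G\in L^p(\Omega,\mathcal F_T,\PP)$ and $\varepsilon>0$, one can find $N\in\N$ and such tensors $g_0,\dots,g_N$ with
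\[
\bigg\|G-\sum_{n=0}^NJ_n^\circ(g_n)_T\bigg\|_{L^p(\PP)}<\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\label{RemIndex}
In \cite[Theorem~4.2(i)]{NS}, the process $\eta^{g_n}$ is printed with $n-1$ in place of $n-2$. That version cannot hold: for a Brownian motion, $n=1$ and $g_1\equiv1$, it reads $X_T=X_T+T/2$. The formula above agrees with \cite[Remark~3.8]{NS}. Part~\ref{ThmChaos2} is not affected.
\end{remark}

\subsection{Hedging in $L^p$}
\label{SecHedge}

The admissible strategies form the space $\Theta^p(X)$ of $\mathbb F$-predictable $\R^d$-valued processes $\theta$ for which
\[
\|\theta\|_{\Theta^p(X)}:=\sum_{i=1}^d\E\bigg[\Big(\int_0^T|\theta_t^i|\,|dA_t^i|\Big)^p\bigg]^{\frac1p}+\sum_{i=1}^d\E\bigg[\Big(\int_0^T(\theta_t^i)^2\,d\langle M^i\rangle_t\Big)^{\frac p2}\bigg]^{\frac1p}
\]
is finite. In \cite{NS}, the next result is reached through elementary strategies and a monotone class argument; see also \cite[Theorem~4.7]{AS} for a related result on neural network strategies. The proof in Section~\ref{SecProofsHedge} instead applies Proposition~\ref{PropPol} to the Dol\'eans measure of $V$.

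\begin{theorem}[$L^p$-hedging, {\cite[Theorem~4.4]{NS}}]
\label{ThmHedge}
Let Assumption~\ref{Ass} hold, and let $p\in[1,\infty)$, $G\in L^p(\Omega,\mathcal F_T,\PP)$ and $\varepsilon>0$. Then there are $g_0\in\R$, $N,m_1,\dots,m_N\in\N$ and $g_{n,j,0},g_{n,j,1}\in\mathcal S_T\subseteq L^{np}(X)$ such that the strategy
\begin{equation}
\label{EqStrategy}
\vartheta_t:=\sum_{n=1}^N\sum_{j=1}^{m_n}\frac{W(g_{n,j,0})_t^{n-1}}{(n-1)!}\,g_{n,j,1}(t),\qquad t\in[0,T],
\end{equation}
satisfies
\[
\bigg\|G-g_0-\int_0^T\vartheta_t^\top dX_t\bigg\|_{L^p(\PP)}\leq\varepsilon+\inf_{(c,\theta)\in\R\times\Theta^p(X)}\bigg\|G-c-\int_0^T\theta_t^\top dX_t\bigg\|_{L^p(\PP)}.
\]
\end{theorem}

\section{Proofs}
\label{SecProofs}

\subsection{Proofs for Section~\ref{SecInt}}
\label{SecProofsInt}

\begin{proof}[Proof of Lemma~\ref{LemPowers}]
For \ref{LemPowers1}, put $U^{(k)}:=W(g)^k/k!$ for $k\geq0$ and $U^{(-1)}:=0$. For $k\geq1$, It\^o's formula gives
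\begin{equation}
\label{EqIto}
U_t^{(k)}=\int_0^tU_s^{(k-1)}\,dW(g)_s+\frac12\int_0^tU_s^{(k-2)}\,d\langle W(g)\rangle_s .
\end{equation}
The last integral equals $\langle U^{(k-1)},W(g)\rangle_t$. This is trivial for $k=1$ and otherwise follows from \eqref{EqIto} for $k-1$. Hence $U^{(k)}_t=\int_0^tU^{(k-1)}_s\circ dW(g)_s$, which is the recursion that defines $J_k^\circ(g^{\otimes k})_t$. Finally, $U^{(n)}_t\in L^p(\PP)$ because $W(g)_t\in L^{np}(\PP)$.

For \ref{LemPowers2}, note that $X_r^i=X_0^i+W(\one_{[0,r]}e_i)_s$ for $r\leq s$. Since $X_0$ is deterministic, it suffices to treat products of variables $W(g_k)_s$ with $g_1,\dots,g_n\in\mathcal S_s$. For these,
\[
\prod_{k=1}^nW(g_k)_s=\frac1{2^nn!}\sum_{\sigma\in\{-1,1\}^n}\sigma_1\cdots\sigma_n\,W(\sigma_1g_1+\dots+\sigma_ng_n)_s^n .
\]
Indeed, when the $n$-th power is expanded, a term survives the sum over $\sigma$ only if each of the $n$ indices occurs in it an odd number of times, that is, exactly once.
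\end{proof}

\subsection{Proofs for Section~\ref{SecChaos}}
\label{SecProofsChaos}

\begin{proof}[Proof of Proposition~\ref{PropPol}]
Each $Y\in\mathcal Y$ has moments of all orders, and by H\"older's inequality so does each polynomial. Let $H$ be the closure of $\Pol(\mathcal Y)$ in $L^p(\mu)$, and let
\[
\mathcal M:=\{B:S\to\R\text{ bounded and measurable}:\ Bf\in H\text{ for all }f\in H\}.
\]
Then $\mathcal M$ is an algebra that contains the constants. By dominated convergence, it is closed under pointwise limits of uniformly bounded sequences. Consequently, $\Sigma_0:=\{E\in\Sigma:\one_E\in\mathcal M\}$ is a $\sigma$-algebra, and it contains the null sets.

First, fix $Y\in\mathcal Y$, $c\in\R$ and $0<\delta\leq\varepsilon_Y/(2p)$, and put $B_\delta:=\sin(\delta(Y-c))$. For $P\in\Pol(\mathcal Y)$, the partial sums of
\[
B_\delta P=\sum_{k=0}^\infty\frac{(-1)^k\delta^{2k+1}}{(2k+1)!}\,(Y-c)^{2k+1}P
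\]
are polynomials. They are dominated by $e^{\delta|Y-c|}|P|$, which lies in $L^p(\mu)$ because both factors lie in $L^{2p}(\mu)$. Hence $B_\delta P\in H$. Since $|B_\delta|\leq1$, multiplication by $B_\delta$ is continuous on $L^p(\mu)$, and so $B_\delta\in\mathcal M$.

Next, the polynomial $q(u):=(3u-u^3)/2$ is odd and increasing on $[-1,1]$, with $q(1)=1$ and $q(u)>u$ on $(0,1)$. Its iterates therefore map $[-1,1]$ into itself and converge there pointwise to $\sgn$. Applying them to $B_\delta$ gives $\sgn B_\delta\in\mathcal M$. As $\delta\downarrow0$, these functions converge pointwise to $R:=\sgn(Y-c)$. Thus $R\in\mathcal M$ and $\one_{\{Y>c\}}=(R+R^2)/2\in\mathcal M$.

Finally, the sets $\{Y>c\}$ and the null sets generate $\Sigma$, so $\Sigma_0=\Sigma$. Since $1\in H$, it follows that $H$ contains every simple function. Hence $H=L^p(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmChaos}]
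For \ref{ThmChaos1}, sum \eqref{EqIto} with $k=n$ and $t=T$ over $g=g_{n,1},\dots,g_{n,m}$, and use Lemma~\ref{LemPowers}~\ref{LemPowers1} together with $d\langle W(g)\rangle_t=\tr(g(t)g(t)^\top d\langle X\rangle_t)$.

For \ref{ThmChaos2}, let $\mathcal Y:=\{X_t^i:t\in[0,T],\ i=1,\dots,d\}$. By Lemma~\ref{LemPowers}, the sums in question form a subspace of $L^p(\Omega,\mathcal F_T,\PP)$ that contains $\Pol(\mathcal Y)$. The latter is dense by Assumption~\ref{Ass}~\ref{Ass1} and Proposition~\ref{PropPol}.
\end{proof}

\subsection{Proofs for Section~\ref{SecHedge}}
\label{SecProofsHedge}

\begin{proof}[Proof of Theorem~\ref{ThmHedge}]
Let $\Sigma$ be the predictable $\sigma$-algebra on $[0,T]\times\Omega$, equipped with the finite measure $\mu(D):=\E[\int_0^T\one_D(t,\cdot)\,dV_t]$. Let $\mathcal Y$ consist of the predictable processes
\[
t\mapsto\one_{(s,T]}(t)\qquad\text{and}\qquad t\mapsto Y^{s,j}_t:=\one_{(s,T]}(t)X_s^j,\qquad s\in[0,T),\ j=1,\dots,d.
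\]

First, we check the hypotheses of Proposition~\ref{PropPol}. The processes of the first kind are bounded. For the others, the Cauchy--Schwarz inequality gives
\[
\int e^{\varepsilon_s|Y^{s,j}|/2}\,d\mu\leq\E\big[e^{\varepsilon_s\|X_s\|/2}\,V_T\big]<\infty .
\]
Let $\Sigma'\subseteq\Sigma$ be generated by $\mathcal Y$ and the $\mu$-null sets of $\Sigma$. For $u<T$, the events $E$ with $(u,T]\times E\in\Sigma'$ form a $\sigma$-algebra. It contains the $\PP$-null sets, and it contains $\mathcal F_u^0$ because
\[
(u,T]\times\{X_r^j>c\}=\big((u,T]\times\Omega\big)\cap\{Y^{r,j}>c\},\qquad r\leq u .
\]
It therefore contains $\mathcal F_s$ for every $s<u$. Letting $u\downarrow s$, we get $(s,T]\times E\in\Sigma'$ for all $s<T$ and $E\in\mathcal F_s$. These sets generate $\Sigma$ together with the $\mu$-null sets $\{0\}\times E$, $E\in\mathcal F_0$. Hence $\Sigma'=\Sigma$, and $\Pol(\mathcal Y)$ is dense in $L^{2p}(\mu)$.

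Next, we pass to $\Theta^p(X)$. For a real predictable process $\xi$ and $k\in\{1,2\}$, H\"older's inequality for $dV$ and the Cauchy--Schwarz inequality for $\PP$ yield
\[
\E\bigg[\Big(\int_0^T|\xi_t|^k\,dV_t\Big)^{\frac pk}\bigg]
\leq\E\bigg[V_T^{\frac pk-\frac12}\Big(\int_0^T|\xi_t|^{2p}\,dV_t\Big)^{\frac12}\bigg]
\leq\E\Big[V_T^{\frac{2p}k-1}\Big]^{\frac12}\|\xi\|_{L^{2p}(\mu)}^p .
\]
As $|dA^i|\leq dV$ and $d\langle M^i\rangle\leq dV$, we obtain $\|\xi e_i\|_{\Theta^p(X)}\leq C\|\xi\|_{L^{2p}(\mu)}$ with a constant $C$ that does not depend on $\xi$. Bounded predictable processes are dense in $\Theta^p(X)$, by truncation and dominated convergence, and their components lie in $L^{2p}(\mu)$. Thus the processes $\sum_{i=1}^dP_ie_i$ with $P_i\in\Pol(\mathcal Y)$ are dense in $\Theta^p(X)$.

Moreover, these processes have the form \eqref{EqStrategy}. Indeed, a non-empty product of members of $\mathcal Y$ equals $\one_{(s,T]}(t)Q$, where $s$ is the largest time that occurs and $Q$ is a monomial in the variables $X^j_r$, $r\leq s$. By Lemma~\ref{LemPowers}~\ref{LemPowers2}, $Q$ is a linear combination of powers $W(g)_s^n$ with $g\in\mathcal S_s$, and for such $g$ we have $W(g)_s=W(g)_t$ whenever $t>s$. Hence $\one_{(s,T]}(t)Qe_i$ is a finite sum of terms $W(g)_t^nh(t)$ with $g,h\in\mathcal S_T$, and so is the constant process $e_i$. Rescaling $h$ and grouping by the exponent, with zero terms added where needed, gives \eqref{EqStrategy}.

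Finally, choose $(g_0,\theta)\in\R\times\Theta^p(X)$ whose hedging error is within $\varepsilon/2$ of the infimum. By the BDG inequality in each coordinate, integration against $X$ is a bounded linear map from $\Theta^p(X)$ to $L^p(\PP)$. So there is $\vartheta$ of the form \eqref{EqStrategy} with $\|\int_0^T(\theta_t-\vartheta_t)^\top dX_t\|_{L^p(\PP)}<\varepsilon/2$, and the claim follows from the triangle inequality.
\end{proof}

\end{document}
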